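# On the Power and the Price of Order in Curriculum Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The statistical theory of curriculum learning in multitask linear regression treats a curriculum as an allocation of samples to tasks. We study what changes when it also fixes the order in which gradient descent sees the tasks.

First, order is universal. There are two linear regression tasks in dimension $m^{1+o(1)}$, and a fixed collection of $m^{1+o(1)}$ gradient steps on them, such that every target in the unit ball of $\mathbb R^m$ is learned to any fixed accuracy by some permutation of those steps.

Second, for a fixed number of sources with condition number $\kappa$, competing with the best curriculum takes $\kappa^{1\pm o(1)}$ target observations in the worst case, however large the dimension and however long the curriculum.

Third, efficient methods cannot collect this benefit unless learning parity with noise has a quasi-polynomial algorithm. In dimension $d$, two sources can reduce the number of target observations needed to $d^{0.01}$, while every polynomial-time estimator still needs more than $d^{0.99}$. Finding a useful order remains hard when the target is known exactly.

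## 1 Introduction

A curriculum (Bengio et al., 2009) makes two decisions: how much of each task the learner sees, and in what order. Xu and Tewari (2022) gave a statistical theory of the first decision for multitask linear regression. In their picture, the best curriculum trains on the source that best trades transfer distance against noise. Finding that source among $T$ candidates, from $n$ target observations of noise level $\sigma_0$, adds $\sigma_0^2\log(T)/n$ to the risk. For isotropic covariates, a scheduler that greedily maximizes prediction gain nearly matches the oracle rate. They associate the benefit of order with non-convex optimization and leave it aside.

We ask what a good order can achieve and whether a scheduler can find one. We work with gradient descent in the same regression model, where every loss is a strongly convex quadratic. All three parts of the picture change, already for two sources.

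- The best order can reach any target in a high-dimensional ball, even when the allocation is fixed in advance (Theorem 1).
- The statistical price of finding it is governed by the condition number, in place of $\log T$ (Theorem 2).
- Under a standard cryptographic assumption, no efficient scheduler comes close to it (Theorem 3).

## 2 Background

**Allocation and order.** Cohen et al. (2024) and Chakraborty and Maity (2026) refine the theory of adapting to unknown source biases, using benchmarks that do not depend on order. Weinshall and Amir (2020) relate the difficulty of an example to the progress of one gradient step. Li and Hiratani (2025) and Tsipory et al. (2025) compare task orders in continual linear regression. Rukhovich et al. (2025) and Sweeney (2026) describe the local effect of swapping two tasks through a Lie bracket. Our subject is global: the set of all models that some order produces.

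**Steering a learner.** Shumailov et al. (2021) show empirically that reordering data can manipulate SGD. In iterative machine teaching (Liu et al., 2017; Lessard et al., 2019), a teacher selects or synthesizes individual examples. Our teacher chooses only one bit per step, between two distributions fixed before the target is.

**Products of projections.** Paszkiewicz (2012), Kopecká and Müller (2014), and Kopecká and Paszkiewicz (2017) showed that products of a few projections can rotate a vector with almost no loss. We borrow three of their devices: rotating by many small projections, obtaining a projection by alternating two others, and obtaining a nested family of projections from powers of one operator. Their constructions spend a separate time scale on each simulated projection and are not designed to be short. We add a recursion that makes the simulation quasi-polynomial, and an accumulation step that makes teaching nearly linear in time.

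**Task schedulers.** Many schedulers follow the observed or estimated gain on the target (Graves et al., 2017). Xu and Tewari (2022) point out that such rules are not known to reach the optimal curriculum. Theorem 3 gives a negative answer for every polynomial-time rule.

**Notation.** We write $[T]=\{1,\dots,T\}$. Unless marked otherwise, norms are Euclidean or operator norms. The letter $C$ denotes a sufficiently large universal constant, which may change between uses, and $a\lesssim b$ means $a\le Cb$. All projections are orthogonal. A vector is identified with its padding by zeros in any larger space.

## 3 Ordered Linear Regression

### 3.1 Formulations

Task $0$ is the target and tasks $1,\dots,T$ are sources. An observation from task $t$ is
$$
Y=X^\top\theta_t^*+\xi,\qquad X\sim\mathcal N(0,\Sigma_t),\quad \xi\sim\mathcal N(0,\sigma_t^2),
$$
where $\theta_t^*\in\mathbb R^d$ and $\xi$ is independent of $X$. Let $T,\kappa\ge2$.

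**Assumption 1.** We have $\|\theta_t^*\|\le1$ for all $t$, $\Sigma_0=I$, and $\kappa^{-1}I\preceq\Sigma_t\preceq I$ for $t\in[T]$.

The last condition is the coverage assumption of Xu and Tewari (2022), with the ratio of its constants made explicit. The excess risk on the target is $G(\theta)=\|\theta-\theta_0^*\|^2$.

**Curricula.** A curriculum is a finite sequence $c=(w_1,\dots,w_N)$ of vectors in $[0,1]^T$ with $|w_i|:=\sum_tw_{i,t}\le1$. Its *duration* is $\sum_i|w_i|$. Its output $\theta(c)$ is the last iterate of
$$
\theta^{(0)}=0,\qquad \theta^{(i)}=\theta^{(i-1)}-\sum_{t\in[T]}w_{i,t}\Sigma_t\big(\theta^{(i-1)}-\theta_t^*\big).\tag{1}
$$
This is gradient descent with an arbitrary schedule of mixtures and step sizes. It is also the mean of the corresponding SGD iterates.

An *$\eta$-order* is a curriculum in which each step uses a single task with weight $\eta$. We always take $1/\eta$ to be an integer. Our constructions use only $\eta$-orders, while our upper bounds cover all curricula.

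The linear part of step $i$ is symmetric with eigenvalues in $[0,1-|w_i|/\kappa]$, and its constant part has norm at most $|w_i|$. Two facts follow.

- **(F1)** A curriculum of duration $\tau$ multiplies the distance between two starting points by at most $e^{-\tau/\kappa}$.
- **(F2)** It increases the norm by at most $\tau$. Started from $0$, it never leaves the ball of radius $\kappa$.

**Oracle and minimax risks.** The oracle risk is $G^*=\inf_cG(\theta(c))$. An adaptive learner is given the source distributions and $n$ target observations, so target data is its only scarce resource. Its minimax risk over targets that some curriculum teaches is
$$
R_n=\sup_{\text{sources}}\ \inf_{\hat\theta}\ \sup_{\theta_0^*:\,G^*=0}\mathbb E\,G(\hat\theta),
$$
where both suprema are subject to Assumption 1.

### 3.2 The oracle curriculum

The minimizers of mixtures of two source losses lie on a curve. Orders of the same two sources can fill a ball.

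**Theorem 1.** *Let $m\ge16$, $\varepsilon\in(0,1/2)$ and $1/\eta\in\mathbb N$. Put $\omega=\exp((\log\log m)^C)\log^C(2/\varepsilon)$. There are two sources satisfying Assumption 1, and integers $N_1,N_2$, with*
$$
d\le m\omega,\qquad \kappa\le m\omega/\varepsilon^2,\qquad N_1+N_2\le m\omega/(\eta\varepsilon),
$$
*such that the following holds. For every $u\in\mathbb R^m$ with $\|u\|\le1$, some $\eta$-order $c$ with exactly $N_t$ steps on task $t$ satisfies $\|\theta(c)-u\|\le\varepsilon$.*

For $\eta=1$ and fixed $\varepsilon$, all three bounds are $m^{1+o(1)}$, and each exponent is optimal. Clearly $d\ge m$. Covering the ball takes at least $2^m$ outputs, so $N_1+N_2\ge m$. Lemma 1 below and the same volume argument give $\kappa\ge m^{1-o(1)}$.

The conclusion also survives sampling noise.

**Corollary 1.** *Let $\sigma_1,\sigma_2\le\sigma$. For some $1/\eta=\mathrm{poly}(m,1/\varepsilon,\sigma)$, one-pass SGD along the orders of Theorem 1 attains $\mathbb EG\le2\varepsilon^2$ for every target $u$. Any learner that sees the same $N_1+N_2$ observations without their order has $\mathbb EG\ge1$ for some $u$.*

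The main tool is that two tasks can encode any linear code. For $g_1,\dots,g_\ell,s\in\mathbb F_2^k$, define the unit vector
$$
h_s=\ell^{-1/2}\big((-1)^{\langle g_j,s\rangle}\big)_{j\in[\ell]}.
$$

**Proposition 1.** *Let $k\ge2$, $\delta\in(0,1/2)$ and $L=\lceil\exp((\log(k/\delta))^C)\rceil$. From any $g_1,\dots,g_\ell$ one can construct, in time $\mathrm{poly}(\ell,L)$, two sources in dimension at most $\ell L$ with*
$$
\theta_1^*=0,\qquad\theta_2^*=h_0,\qquad L^{-1}I\preceq\Sigma_t\preceq I/2,
$$
*such that the following holds. For every $s$ and $\eta$, some $\eta$-order of duration at most $L$ has output within $\delta$ of $h_s$. This order spends an integer duration on each task.*

Note that $L$ does not depend on the code length $\ell$.

**Proof highlights.** A codeword is obtained from $h_0$ by at most $k$ diagonal sign changes, which $M=\mathrm{poly}(k/\delta)$ projections can perform. We place these projections in a square array and build one new projection for each row and each column. Alternating a row with a column simulates the entry where they cross. This replaces $M$ by about $2\sqrt M$. After $O(\log\log M)$ rounds only six projections remain, and two tasks can simulate those.

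For Theorem 1 we use the Hadamard code, so that $k=O(\log m)$ and $L=m^{o(1)}$. We then couple the two tasks weakly to $m$ further coordinates. Each short order makes a small, prescribed change to one of them, and these changes accumulate.

### 3.3 Minimax rate for adaptive learning

Curricula have unbounded length and continuous weights. Nevertheless, a single finite list approximates all of them on every problem.

**Lemma 1.** *For $\varepsilon\in(0,1]$ there is a list of curricula, depending only on $(T,\kappa,\varepsilon)$, whose cardinality has logarithm at most*
$$
\kappa\exp\Big(C\sqrt{\log T\cdot\log(T\kappa/\varepsilon)}\Big).
$$
*For all sources satisfying Assumption 1, in any dimension, the output of every curriculum is within $\varepsilon$ of the output of a listed one.*

**Theorem 2.** *Let $\sigma_0\ge1$ and $\mathcal H=\kappa\exp\big(C\sqrt{\log T\cdot\log(T\kappa n)}\big)$.*

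*(a) There is a scheduler whose curriculum $\hat c$ satisfies, on every problem obeying Assumption 1,*
$$
\mathbb E\,G(\theta(\hat c))\le6G^*+C\sigma_0^2\mathcal H/n.
$$

*(b) As $\min\{d,\kappa\}\to\infty$, uniformly in $T$, $n$ and $\sigma_0$,*
$$
\min\Big\{1,\frac{\sigma_0^2\min\{d,\kappa\}^{1-o(1)}}n\Big\}\lesssim R_n\lesssim\min\Big\{1,\frac{\sigma_0^2\min\{d,\mathcal H\}}n\Big\}.
$$

If $T=\kappa^{o(1)}$ and $n$ is polynomial in $\kappa$, then $\mathcal H=\kappa^{1+o(1)}$ and the exponents match. Choosing a curriculum is then as hard as estimating about $\min\{d,\kappa\}$ free parameters. When $\kappa$ is much smaller than $d$, this costs far less than learning the target directly.

## 4 Analysis of Efficient Schedulers

The scheduler of Theorem 2 searches a list of exponential size. Greedy prediction gain cannot replace it: on the tasks of Theorem 1 with $\eta=1$, the greedy rule never leaves the origin (Appendix B). One might hope to repair this with look-ahead, exploration or a different estimator. We show that no efficient repair exists.

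In *learning parity with noise* (LPN; Blum et al., 1993), one receives pairs $(g_j,b_j)$ with independent uniform $g_j\in\mathbb F_2^k$. In the planted case, $b_j=\langle g_j,s\rangle+e_j$ for a uniform secret $s$ and independent $e_j\sim\mathrm{Bernoulli}(p)$. In the null case, the $b_j$ are independent uniform bits.

**Assumption 2.** For every constant $p\in(0,1/2)$, no randomized algorithm using $\exp((\log k)^{O(1)})$ time and samples distinguishes the two cases with constant advantage for all large $k$.

The best known algorithms take time $2^{O(k/\log k)}$ (Blum et al., 2003).

Fix $\alpha,\varepsilon\in(0,1/4)$. Call a problem *teachable* if it satisfies Assumption 1 with $T=2$, $\kappa\le d^\alpha$ and $\|\theta_0^*\|=1$, and some $1$-order of at most $d^\alpha$ steps has $G\le\varepsilon$. On such a problem the untrained model has $G(0)=1$.

**Theorem 3.** *Under Assumption 2, no randomized algorithm running in time $\mathrm{poly}(d)$ does either of the following on all teachable problems of large dimension.*

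*(a) Given the sources and $\theta_0^*$, output with probability at least $1/2$ a curriculum $c$ with $G(\theta(c))\le1-\varepsilon$.*

*(b) Given the sources and $\lfloor d^{1-\alpha}\rfloor$ target observations with $\sigma_0=\log d$, output any estimate $\hat\theta$ with $\mathbb EG(\hat\theta)\le1-\varepsilon$.*

Part (a) covers every efficient scheduler for the dynamics (1), even one that evaluates prediction gains exactly. Part (b) places no restriction on how the sources are used.

For comparison, Theorem 2 attains risk $7\varepsilon$ in the setting of (b) from $d^{2\alpha}$ observations. Least squares on the target alone attains risk $o(1)$ from $d\log^3d$ observations. The sources therefore remove almost all of the sample complexity, and efficient methods recover almost none of that saving.

**Proof highlights.** We apply Proposition 1 to the code defined by the LPN samples. In the planted case, the vector of labels is close to the output of a short order. In the null case, Lemma 1 shows that no curriculum correlates with it. For (b), we convert the noisy parities into regression observations whose parameter is the hidden codeword.

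**How large must $\kappa$ be?** By (F1) and (F2), only the last $O(\kappa\log\kappa)$ steps of a $1$-order matter at fixed accuracy. Exhaustive search thus solves (a) in polynomial time when $\kappa\log\kappa\lesssim\log d$. If LPN requires time $\exp(k^c)$ for some $c>0$, our proof with $\ell=\lceil\exp(k^{c/2})\rceil$ gives hardness already for $\kappa=\exp((\log\log d)^{O(1)})$.

## 5 Discussion

Order has a benefit in linear regression that comes from neither sample allocation nor non-convexity: it changes which targets the sources can teach. For few sources, the condition number determines both how large this benefit can be and how much target data is needed to use it. In general it cannot be used efficiently.

Our lower bounds use designed covariances, and we make no claim about typical datasets. They show that, under Assumption 2, a guarantee against the best order needs more structure than convexity and a polynomial condition number.

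Three questions remain open. Can the simulation in Proposition 1 be made polynomial? Can the subpolynomial gap in Theorem 2 be closed? What is the rate when $T$ grows polynomially with $\kappa$?

## A Proof of Proposition 1

We use the following telescoping bound. Let $P_j$ be linear contractions on $E$, and let $P_j'$ be linear contractions on a larger space with $\|P_j'x-P_jx\|\le\zeta\|x\|$ for $x\in E$. Replacing each $P_j$ by $P_j'$ in a product of length $N$ changes its value at a unit vector of $E$ by at most $N\zeta$.

### A.1 Selecting a projection with two others

**Lemma 2.** *Let $P_1,\dots,P_M$ be projections on $E$, and put $Q_i=I-P_i$. Let $\zeta\in(0,1/2)$ and $a=\zeta/(2\sqrt M)$. Write points of $E\oplus E^M$ as $(x,y_1,\dots,y_M)$. For $J\subseteq[M]$, let $U_J$ and $V_J$ be the projections onto*
$$
\{y_i=0\text{ for all }i\in J\}\quad\text{and}\quad\{y_i=aQ_ix\text{ for all }i\in J\},
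$$
*respectively. There is an integer $r\le600M/\zeta^3$ such that, whenever $J\cap J'=\{j\}$,*
$$
\|(U_JV_{J'})^r(x,0)-(P_jx,0)\|\le\zeta\|x\|.
$$

*Proof.* Let $\mathcal U,\mathcal V$ be the ranges of $U=U_J$ and $V=V_{J'}$. Let $W$ be the projection onto $\mathcal W=\mathcal U\cap\mathcal V$.

Take $z=(x,y)\in\mathcal U$ and put $\rho=(y_i-aQ_ix)_{i\in J'}$. The linear map defining $\rho$ vanishes on $\mathcal V$ and has norm at most $2$, so $\|\rho\|\le2\operatorname{dist}(z,\mathcal V)$. Since $y_j=0$, we also have $\|Q_jx\|\le\|\rho\|/a$.

Define $z'$ by $x'=P_jx$, by $y_i'=aQ_ix'$ for $i\in J'$, and by $y_i'=y_i$ otherwise. Then $z'\in\mathcal W$, because $J\cap J'=\{j\}$ and $Q_jx'=0$. Hence
$$
\operatorname{dist}(z,\mathcal W)\le\|Q_jx\|+\|\rho\|+a\sqrt M\|Q_jx\|\le\frac6a\operatorname{dist}(z,\mathcal V).
$$
For $z\in\mathcal U\cap\mathcal W^\perp$ it follows that
$$
\|UVz\|^2\le\|z\|^2-\operatorname{dist}(z,\mathcal V)^2\le(1-a^2/36)\|z\|^2.
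$$
The map $UV$ fixes $\mathcal W$ pointwise and preserves $\mathcal U\cap\mathcal W^\perp$. With $r=\lceil72a^{-2}\log(2/\zeta)\rceil$, the point $(UV)^r(x,0)$ is therefore within $\zeta\|x\|/2$ of $W(x,0)$.

Every point of $\mathcal W$ has its first component in $\ker Q_j$. Thus $(Q_jx,0)\perp\mathcal W$ and $W(x,0)=W(P_jx,0)$. The construction of $z'$ shows that $(P_jx,0)$ is within $a\sqrt M\|x\|=\zeta\|x\|/2$ of $\mathcal W$. ∎

### A.2 Proof of the full proposition

**Many projections.** Let $F_0=I$, and for $i\in[k]$ let $F_i$ be the $\ell\times\ell$ diagonal matrix with entries $(-1)^{g_{j,i}}$. Put $q=\lceil10k/\delta\rceil$ and $\phi_l=l\pi/(2q)$. For $0\le i\le k$ and $0\le l\le q$, let $P_{i,l}$ project $\mathbb R^{2\ell}$ onto
$$
\{(\cos\phi_l\,v,\ \sin\phi_l\,F_iv):v\in\mathbb R^\ell\}.
$$
Applying $P_{i,1},\dots,P_{i,q}$ and then $P_{0,q-1},\dots,P_{0,0}$ sends $(v,0)$ to $\cos^{2q}(\pi/(2q))\,(F_iv,0)$.

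Do this for each $i$ with $s_i=1$. Since $\cos^{2qk}(\pi/(2q))\ge1-\pi^2k/(4q)$, the resulting product sends $h_0$ to within $\delta/4$ of $h_s$. It has length at most $2qk$. Its factors come from a family of $M_0=(k+1)(q+1)$ projections that does not depend on $s$.

**Six projections.** Given $M$ projections, place their indices in a square array of side $\lceil\sqrt M\rceil$. Apply Lemma 2 with $J$ a row and $J'$ a column. The new family has at most $2\lceil\sqrt M\rceil$ members. This number is at most $4\sqrt M$, and it is less than $M$ when $M\ge7$. After $R=O(\log\log M_0)$ rounds, at most six projections remain. By repeating some, we may assume there are exactly six.

Apply Lemma 2 once more, with $J=\{1,\dots,j\}$ and $J'=\{j,\dots,6\}$. Every factor now belongs to one of two nested chains, a $U$-chain and a $V$-chain.

To control the errors, put
$$
\delta'=\frac{\delta}{4(R+2)},\qquad Z=\big\lceil\max\{2qk,\,1200M_0/\delta'^3\}\big\rceil,\qquad Z_i=Z^{5^i}.
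$$
Suppose the products have length at most $Z_i$ after $i$ applications. The next application uses $\zeta=\delta'/Z_i$. It adds error at most $\delta'$ and multiplies the length by $2r\le Z_i^4$, so the new length is at most $Z_{i+1}$.

The final length is therefore at most $Z_{R+1}=\exp((\log(k/\delta))^{O(1)})$. The final dimension is at most $2\ell(M_0+1)^{R+1}$.

**Two matrices.** Let $K=\lceil Z_{R+1}/\delta'\rceil$. For a chain of projections $I=\Pi_0\succeq\Pi_1\succeq\dots\succeq\Pi_6$, define
$$
A=\sum_{l=1}^6K^{1-2l}(\Pi_{l-1}-\Pi_l),\qquad\text{so that}\quad 0\preceq A\preceq I/4.
$$
On the range of $\Pi_{l-1}-\Pi_l$, the matrix $(I-\eta A)^{K^{2j}/\eta}$ acts as a scalar. This scalar lies in $[0,e^{-K}]$ if $l\le j$, and in $[1-1/K,1]$ if $l>j$. Hence
$$
\|(I-\eta A)^{K^{2j}/\eta}-\Pi_j\|\le1/K.
$$

Let $A_1$ come from the $V$-chain and $A_2$ from the $U$-chain. Then $A_2h_0=0$. Substituting these powers for the projections gives a product of factors $I-\eta A_t$ of duration at most $\tau_0=Z_{R+1}K^{12}$. It sends $h_0$ to within $\delta/4+(R+2)\delta'=\delta/2$ of $h_s$.

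**Two tasks.** Put $\nu=\delta/(8\tau_0)$, $\Sigma_t=A_t+\nu I$, $\theta_1^*=0$ and $\theta_2^*=h_0$. Since $A_t\theta_t^*=0$, a step on task $t$ is
$$
\theta\mapsto(I-\eta A_t)\theta-\eta\nu(\theta-\theta_t^*).
$$
On the unit ball this differs from $(I-\eta A_t)\theta$ by at most $2\eta\nu$. The trajectory of $h_0$ under the factors $I-\eta A_t$ stays in that ball. By (F1), the true trajectory from $h_0$ deviates from it by at most $2\nu\tau_0=\delta/4$.

Finally, begin by training on task 2 for duration $\lceil\nu^{-1}\log(4/\delta)\rceil$, which brings $0$ to within $\delta/4$ of $h_0$. The total error is at most $\delta$.

The total duration, $1/\nu$ and the dimension factor are all at most $L$. Every stage has integer duration. The matrices are obtained from projections onto explicitly given subspaces, so they can be computed in time $\mathrm{poly}(\ell,L)$. ∎

## B Proofs of Theorem 1 and Corollary 1

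We use the Bourgain–Tzafriri restricted invertibility theorem in the following form.

**Lemma 3** (Spielman and Srivastava, 2012). *If $\Pi$ is a rank-$r$ projection on $\mathbb R^M$, then some $\lfloor r/4\rfloor$ of its columns form a matrix whose least singular value is at least $\frac12\sqrt{r/M}$.*

Apply Proposition 1 with $\delta=1/4$ and with $g_1,\dots,g_\ell$ enumerating $\mathbb F_2^k$. The vectors $h_s$ are then orthonormal. Write $S_1,S_2$ for the two covariances and $d'\le2^kL$ for their dimension.

Choose the least $k$ with $2^k\ge CmL^6$, recalling that $L$ depends on $k$. Then $k=O(\log m)$, $L=\exp((\log\log m)^{O(1)})$ and $d'\lesssim mL^7$.

**Short orders with independent effects.** For an $\eta$-order $c$ on these tasks, let $D(c)$ be the sum of the increments made during its steps on task 2. By (F2), each increment has norm at most $\eta L$.

Let $c_s$ be the order given by Proposition 1. Let $c_s'$ be $c_s$ followed by task 2 for duration $3L$. By (F1), the output of $c_s'$ is within $1/4$ of $h_0$. Thus $D(c_s')-D(c_s)$ is within $1/2$ of $h_0-h_s$.

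For each $s\ne0$, one of these two orders therefore has a sum $D_s$ satisfying
$$
|\langle D_s,h_s\rangle|\ge1/4,\qquad\|D_s\|\le\Lambda:=4L^2.
$$
Keep that order. Its duration is at most $4L$.

Let $\mathbf D$ be the matrix with the $M=2^k-1$ columns $D_s$. Its nuclear norm is at least $M/4$, and $\|\mathbf D\|_F^2\le M\Lambda^2$. If $r$ of its singular values are at least $1/8$, then
$$
M/4\le M/8+\Lambda\sqrt{rM},\qquad\text{so}\quad r\ge M/(64\Lambda^2).
$$
Let $\Pi$ project onto the corresponding right singular vectors, so that $\|\mathbf Dv\|\ge\|\Pi v\|/8$ for all $v$. Lemma 3 selects $\lfloor r/4\rfloor$ columns of $\mathbf D$ with least singular value at least $1/(128\Lambda)$.

The pair of durations spent on the two tasks takes at most $25L^2$ values. By the choice of $k$, some $2m+1$ selected orders share the same pair. Relabel them as $c_b$, with sums $D_b$, where $b\in\{0,\pm e_1,\dots,\pm e_m\}$. By the singular value bound, there is a linear map $B:\mathbb R^{d'}\to\mathbb R^m$ with
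$$
BD_b=b\ \text{ for all }b,\qquad\|B\|\le\beta:=200\Lambda.
$$

**The coupled tasks.** Set
$$
\tau=\lceil CL\log(mL/\varepsilon)\rceil,\qquad\gamma=\frac{\varepsilon}{24\sqrt m\,\beta^2\tau^3}.
$$
For large $C$ we have $\tau\ge8L$, $2\gamma\beta<1/L$ and $2\tau e^{-\tau/(2L)}\le\gamma^2$.

On points $(x,y)\in\mathbb R^m\oplus\mathbb R^{d'}$, define $\Sigma_1$ and $\Sigma_2$ by the quadratic forms
$$
y^\top S_1y+\gamma^2\|x\|^2
\qquad\text{and}\qquad
(y+\gamma B^\top x)^\top S_2(y+\gamma B^\top x)+\gamma^2\|x\|^2.
$$
Put $\theta_1^*=(0,0)$ and $\theta_2^*=(0,h_0)$. Since $\gamma\beta\le1/2$ and $\gamma^2I\preceq S_t\preceq I/2$, Assumption 1 holds with $\kappa=2/\gamma^2$. The steps are
$$
\begin{aligned}
\text{task 1:}\quad&\Delta y=-\eta S_1y,&&\Delta x=-\eta\gamma^2x,\\
\text{task 2:}\quad&\Delta y=-\eta S_2(y-h_0+\gamma B^\top x),&&\Delta x=-\eta\gamma^2x+\gamma B\,\Delta y.
\end{aligned}
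$$

**One loop.** Loop $b$ runs $c_b$ and then task 1 until the total duration is $\tau$. All loops have the same numbers of steps on each task.

Start loop $b$ at $(x_0,0)$ with $\|x_0\|\le1$. By (F2), the state has norm at most $2\tau$ throughout.

Compare $y$ with the uncoupled trajectory from $0$. Each step increases their distance by at most $2\eta\gamma\beta\tau$, so the distance stays below $2\gamma\beta\tau^2$. Their increments on task 2 therefore differ by at most $4\eta\gamma\beta\tau^2$ per step. Hence the increments $\Delta y$ on task 2 sum to within $4\gamma\beta\tau^3$ of $D_b$.

The terms $-\eta\gamma^2x$ contribute at most $2\gamma^2\tau^2$ in total. Since $BD_b=b$, the final $x$ is within $5\gamma^2\beta^2\tau^3$ of $x_0+\gamma b$. The closing stage on task 1 lasts at least $\tau/2$, so the final $y$ has norm at most $2\tau e^{-\tau/(2L)}\le\gamma^2$. Thus
$$
\text{loop $b$ sends }(x_0,0)\text{ to within }6\gamma^2\beta^2\tau^3\text{ of }(x_0+\gamma b,0).\tag{2}
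$$

**Teaching $u$.** Round each coordinate of $u$ toward zero to a multiple of $\gamma$. This changes $u$ by at most $\gamma\sqrt m\le\varepsilon/2$. The rounded vector is a sum of at most $\sqrt m/\gamma$ vectors $\gamma b$, with every partial sum in the unit ball.

Pad this sum with $b=0$ to exactly $\lceil\sqrt m/\gamma\rceil$ terms, and run the corresponding loops. By (F1), the errors in (2) add up to at most $12\sqrt m\,\gamma\beta^2\tau^3=\varepsilon/2$.

The step counts do not depend on $u$. The duration is at most $48m\beta^2\tau^4/\varepsilon$. We also have $\kappa=1152m\beta^4\tau^6/\varepsilon^2$ and $d=m+d'$. These are within the stated bounds, which proves Theorem 1. ∎

**The greedy rule.** Let $\eta=1$. At the origin, task 1 makes no move. Task 2 has $\|\Delta y\|\ge1/L$, and it increases the risk for any target $u$ by at least $\|\Delta y\|^2-2\gamma\beta\|\Delta y\|>0$. The greedy rule therefore selects task 1 forever.

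**Proof of Corollary 1.** Let $v_i$ be the difference between the SGD iterate and the iterate (1). It has mean zero. At a point $\theta$, the stochastic gradient on task $t$ has second moment at most $3d\|\theta-\theta_t^*\|^2+d\sigma^2$. By (F1) and (F2),
$$
\mathbb E\|v_i\|^2\le(1+6d\eta^2)\,\mathbb E\|v_{i-1}\|^2+\eta^2d(24\kappa^2+\sigma^2).
$$
After total duration $\bar\tau$, this gives
$$
\mathbb E\|v_N\|^2\le e^{6d\eta\bar\tau}\,\eta\bar\tau d(24\kappa^2+\sigma^2).
$$
The bounds on $d$, $\kappa$ and $\bar\tau$ in Theorem 1 do not depend on $\eta$. A polynomially large $1/\eta$ therefore makes the right side at most $\varepsilon^2$, so $\mathbb EG\le2\varepsilon^2$.

The law of the unordered observations does not depend on $u$. For any estimate $\hat\theta$ and unit vector $u$, we have $\mathbb E\|\hat\theta-u\|^2+\mathbb E\|\hat\theta+u\|^2\ge2$. ∎

## C Proofs of Lemma 1 and Theorem 2

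### C.1 Proof of Lemma 1

The proof rounds a discrete Chen–Fliess expansion (Fliess, 1981). Put
$$
\lambda=\log(T\kappa/\varepsilon),\quad a=\sqrt{\lambda\log T},\quad h=e^{-a}/2,\quad\tau=\kappa\log(2\kappa/\varepsilon)+1.
$$
Note that $\log T\le a\le\lambda$.

If a curriculum has duration greater than $\tau$, keep only its shortest suffix of duration at least $\tau-1$. By (F1) and (F2), this changes the output by at most $\varepsilon/2$. It remains to approximate curricula of duration at most $\tau$ to within $\varepsilon/2$.

Cut such a curriculum into blocks, closing a block as soon as its duration exceeds $h$. There are at most $K=\tau/h+1$ blocks. Each consists of a prefix of duration at most $h$ and one last step.

On vectors $(\theta,1)$, a step with weights $w$ acts by $I-\sum_tw_tM_t$, where
$$
M_t=\begin{pmatrix}\Sigma_t&-\Sigma_t\theta_t^*\\0&0\end{pmatrix},\qquad\|M_t\|\le2.
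$$
The product over a prefix expands as $\sum_v(-1)^{|v|}\pi_vM_v$. Here $v$ ranges over strings in the alphabet $[T]$, and $M_v$ is the corresponding matrix product. The coefficients $\pi_v\ge0$ depend only on the weights, and $\sum_{|v|=j}\pi_v\le h^j$.

Set $\zeta=\varepsilon/(22K(\tau+1))$ and $q=\lceil a^{-1}\log(1/\zeta)\rceil$. The terms with $|v|>q$ have total norm at most $\sum_{j>q}e^{-aj}\le\zeta$.

Define the *type* of a block by rounding down, to multiples of $\zeta/(2T)^{q+1}$, the numbers $\pi_v$ with $1\le|v|\le q$ and the weights of its last step. For two blocks of the same type, the prefix matrices differ by at most $3\zeta$ and the last steps by at most $\zeta$. A prefix has norm at most $2$ and a step has norm at most $3$. The block matrices therefore differ by at most $11\zeta$.

By (F2), $\|(\theta,1)\|\le\tau+1$ throughout. By (F1), two curricula with the same sequence of types have outputs within $11\zeta K(\tau+1)=\varepsilon/2$. List one curriculum for each sequence of types that occurs, including the empty sequence.

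A type consists of at most $3T^q$ rounded numbers in $[0,1]$. We have $\log(1/\zeta)\lesssim\lambda$ and $q\log T\lesssim a$. The logarithm of the size of the list is thus at most
$$
CKT^q\lambda\le C\kappa\lambda^2e^{Ca}.
$$
Since $\lambda\le a^2/\log2$, the factor $C\lambda^2$ is absorbed by enlarging the constant in the exponent. ∎

### C.2 Proof of Theorem 2

**Upper bounds.** Use Lemma 1 with $\varepsilon=n^{-1/2}$, and discard listed curricula whose outputs have norm above $3$. Since $G^*\le G(0)\le1$, some remaining output has risk at most $2G^*+2/n$. Let $\hat c$ minimize the empirical target loss among the remaining curricula.

Fix a remaining output $\theta$, and put $v=\theta-\theta_0^*$ and $g=\|v\|^2\le16$. Its excess loss on one observation is $(X^\top v)^2-2\xi X^\top v$. This variable has mean $g$ and sub-exponential norm at most $C\sigma_0\sqrt g$.

Let $\hat g$ be its empirical mean, and let $z>0$ satisfy $\mathcal H+z\le n$. Bernstein's inequality and a union bound show that, with probability at least $1-2e^{-z}$, every remaining output satisfies
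$$
|\hat g-g|\le C\sigma_0\sqrt{g(\mathcal H+z)/n}\le g/2+C\sigma_0^2(\mathcal H+z)/n.
$$
On this event,
$$
G(\theta(\hat c))\le6G^*+C\sigma_0^2(\mathcal H+z)/n.
$$
If $\mathcal H+z>n$, the same inequality holds because $G(\theta(\hat c))\le16$ and $\sigma_0\ge1$. Integrating over $z$ proves (a).

For the remaining upper bounds in (b), the estimate $0$ has risk at most $1$. When $n\ge2d+2$, least squares has risk $\sigma_0^2d/(n-d-1)\le2\sigma_0^2d/n$. For smaller $n$, we have $\sigma_0^2d/n\ge1/4$, so the estimate $0$ suffices.

**Lower bound.** Apply Theorem 1 with $\varepsilon=1/8$, $\eta=1$ and the largest $m$ such that $64m\omega\le\min\{d,\kappa\}$. Then $m=\min\{d,\kappa\}^{1-o(1)}$. Pad the covariances with identity blocks, and duplicate a source if $T>2$.

The unit ball of $\mathbb R^m$ contains $2^m$ points at mutual distance at least $1/2$. Hence there are $2^m$ outputs of norm at most $9/8$ at mutual distance at least $1/4$.

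Multiply the source parameters by $\rho$, where $\rho^2=\min\{1/4,\sigma_0^2m/(24n)\}$. All outputs are multiplied by $\rho$ and become admissible targets with $G^*=0$. The KL divergence between any two of the resulting laws of the target sample is at most $3n\rho^2/\sigma_0^2\le m/8$. Fano's inequality gives $R_n\ge\frac12(\rho/8)^2$. ∎

## D Proof of Theorem 3

Set $p=\varepsilon/20$ and $\delta=\sqrt\varepsilon/4$, and let $L$ be as in Proposition 1. Take $\ell=L^{\lceil2/\alpha\rceil}$ LPN samples $(g_j,b_j)$. Build the two sources from the $g_j$, and pad them to dimension $d=\ell L$. Then
$$
2L\le d^\alpha,\qquad d^{1-\alpha}\le\ell,\qquad\mathrm{poly}(d)=\exp((\log k)^{O(1)}).
$$

We turn an algorithm for (a) or (b) into a test that contradicts Assumption 2. The test rejects if the algorithm exceeds its time bound or returns an invalid output. Real numbers are kept to polynomially many bits. This changes $\kappa$ by at most a factor of two, and changes the relevant outputs and probabilities by $o(1)$, which the constants below allow.

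Put $z=\ell^{-1/2}((-1)^{b_j})_{j\in[\ell]}$. In the planted case, $\|z-h_s\|^2$ is four times the fraction of flipped labels. With probability $1-o(1)$,
$$
\|z-h_s\|\le\sqrt{5p}=\sqrt\varepsilon/2.\tag{3}
$$
We also use that, for a unit vector $v$ and $r>0$,
$$
\|\theta-v\|^2\le1-r\quad\Longrightarrow\quad\theta\ne0\ \text{ and }\ \langle\theta/\|\theta\|,v\rangle\ge\sqrt r.\tag{4}
$$
Indeed, the left side gives $2\langle\theta,v\rangle\ge\|\theta\|^2+r\ge2\sqrt r\|\theta\|$.

### D.1 Known target

Run the algorithm with $\theta_0^*=z$. Compute the output of its curriculum, and accept if $G\le1-\varepsilon$.

In the planted case, Proposition 1 and (3) show that the problem is teachable with probability $1-o(1)$. The test accepts with probability at least $1/2-o(1)$.

In the null case, $z$ is independent of the sources. Apply Lemma 1 with accuracy $\varepsilon/4$. If the test accepts, some listed output $\theta$ satisfies
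$$
\|\theta-z\|\le\sqrt{1-\varepsilon}+\varepsilon/4\le1-\varepsilon/4.
$$
By (4), $\langle\theta/\|\theta\|,z\rangle\ge\sqrt\varepsilon/2$. Hoeffding's inequality and a union bound show that this has probability at most $\exp(L^{1+o(1)}-\varepsilon\ell/8)=o(1)$. This proves (a).

### D.2 Sampled target

We first convert the labels to Gaussian variables, in the spirit of the rejection kernels of Brennan et al. (2018).

Let $\mu=3/\sigma_0=3/\log d$. Independently for each $j$, draw $R_j$ distributed as $|\mathcal N(\mu,1)|$, and then a sign $S_j$ with conditional mean
$$
\min\{1,\ \tanh(\mu R_j)/(1-2p)\}.
$$
Put $W_j=R_jS_j(-1)^{b_j}$.

With probability $1-o(1)$ we have $\mu\max_jR_j=o(1)$, and then every minimum equals its second term. On this event, in the planted case, the sign of $W_j$ has mean $(-1)^{\langle g_j,s\rangle}\tanh(\mu R_j)$ given $(g_j,s,R_j)$. This is also the conditional mean of the sign of $\mathcal N(\mu(-1)^{\langle g_j,s\rangle},1)$ given its absolute value. Hence, given $s$ and the $g_j$, the law of $W$ is within total variation $o(1)$ of $\mathcal N(\mu\sqrt\ell\,h_s,I)$.

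Next draw $n=\lfloor d^{1-\alpha}\rfloor$ standard Gaussian covariates in $\mathbb R^d$. Let $\mathbf X\in\mathbb R^{n\times\ell}$ contain their first $\ell$ coordinates. Since $n\le\ell$, we have $\|\mathbf X\|\le3\sqrt\ell$ with probability $1-o(1)$. Reject if this fails. Otherwise form the responses
$$
\mathbf Y=\frac{\mathbf XW}{\mu\sqrt\ell}+\xi',\qquad \xi'\sim\mathcal N\Big(0,\ \sigma_0^2I-\frac{\mathbf X\mathbf X^\top}{\mu^2\ell}\Big),
$$
where the covariance is positive semidefinite by the choice of $\mu$.

Run the estimator on these observations. Put $v=\hat\theta/\|\hat\theta\|$, with $v=0$ if $\hat\theta=0$. Accept if $\langle v,z\rangle\ge\sqrt\varepsilon/5$.

**Planted case.** The observations are within total variation $o(1)$ of a target sample with $\theta_0^*=h_s$. That problem is teachable by Proposition 1. By Markov's inequality, $G(\hat\theta)\le1-\varepsilon/2$ with probability at least $\varepsilon/2-o(1)$. When (3) also holds, (4) gives
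$$
\langle v,z\rangle\ge\sqrt{\varepsilon/2}-\sqrt\varepsilon/2>\sqrt\varepsilon/5.
$$
The test therefore accepts with probability at least $\varepsilon/2-o(1)$.

**Null case.** The signs of $W$ are uniform and independent of all the $(g_j,R_j,S_j)$. Condition on the $g_j$, on $W$, and on all later randomness, which together fix $v$.

The variables $(-1)^{b_j}=S_j\operatorname{sign}(W_j)$ are then independent, with means at most $2\mu R_j$ in absolute value. So $\langle v,z\rangle$ has conditional variance at most $1/\ell$. Its conditional mean is at most $2\mu\max_jR_j$, which tends to zero in probability. By Chebyshev's inequality, the test accepts with probability $o(1)$.

The test has constant advantage, contradicting Assumption 2. This proves (b). ∎
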